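# The Minimax Regret of Episodic MDPs with Adversarial Preference Feedback and Unknown Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a state-wise preference-based MDP, the learner shows two of $K$ arms at every state it visits and sees which one wins. The pair also governs the next state. For adversarial preferences and Borda losses, Tsuchiya, Ito and Luo determined the minimax regret up to a logarithmic factor when the transitions are known. This paper removes that assumption. We show that under unknown transitions the minimax regret is
$$\tilde\Theta\Big(\min\big\{HT,\ (H^3SK)^{1/3}T^{2/3}+HK\sqrt{ST}\big\}\Big)$$
for every number of episodes $T$, where $H$ is the horizon and $S$ is the number of states. There is no further additive term, and the rate is attained by policy optimization with closed-form updates. For known transitions, we remove the logarithmic factor and obtain the exact order $\Theta(\min\{HT,(H^3SK)^{1/3}T^{2/3}\})$. Our method also gives regret $\tilde O(H\sqrt{SAT})$ for every $T$ in ordinary adversarial MDPs with $A$ actions, unknown transitions and full-information feedback.

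## 1 Introduction

Many interactive systems learn from comparisons, and the items they present affect what happens next. Tsuchiya, Ito and Luo (2025) modeled this by *state-wise preference-based MDPs* (PbMDPs), which add states and transitions to the adversarial dueling bandits of Saha, Koren and Mansour (2021). Their main theorem gives the minimax regret $\tilde\Theta(\min\{HT,(H^3SK)^{1/3}T^{2/3}\})$ for a learner that knows the transition kernel.

Without this knowledge, their bound has the extra terms $HSK\sqrt T+HS^4K^2$. It then improves on the trivial bound $HT$ only for $T\ge S^4K^2$. Their policy optimization algorithm loses a further factor $H^{1/3}K^{2/3}$ in the leading term. They left both gaps open. This paper asks how much it costs not to know the transitions.

**Table 1.** Expected regret in state-wise PbMDPs with Borda scores. Here $\mathsf R=(H^3SK)^{1/3}T^{2/3}$, and the minimum with $HT$ is not shown.

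| Setting | Tsuchiya et al. (2025) | This paper |
|---|---|---|
| Known transitions, upper bound | $O(\mathsf R\log^{1/3}(SK))$ | $4\mathsf R$ (Theorem 1) |
| Unknown transitions, upper bound | $\tilde O(\mathsf R+HSK\sqrt T+HS^4K^2)$ | $\tilde O(\mathsf R+HK\sqrt{ST})$ (Theorem 2) |
| The same, by policy optimization | $\tilde O(H^{1/3}K^{2/3}\mathsf R+H^2SK\sqrt T+H^2S^4K^2)$ | $\tilde O(\mathsf R+HK\sqrt{ST})$ (Theorem 2) |
| Unknown transitions, lower bound | $\Omega(\mathsf R)$ | $\Omega(\mathsf R+HK\sqrt{ST})$ (Corollary 5) |

### 1.1 Contributions of this paper

Our main result determines the minimax regret under unknown transitions within a factor $O(\log^{3/2}(2T))$ (Theorem 2 and Corollary 5). Up to this factor, it equals
$$
\begin{cases}
HT & \text{if } T\le SK^2,\\
HK\sqrt{ST} & \text{if } SK^2\le T\le SK^4,\\
(H^3SK)^{1/3}T^{2/3} & \text{if } T\ge SK^4 .
\end{cases}
$$
Knowledge of the transitions therefore stops improving the rate at $T\asymp SK^4$. The algorithm uses only exponential weights and backward passes over the layers, so it also closes the gap for policy optimization.

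For known transitions, we give an upper bound that matches the lower bound of Tsuchiya et al. (2025) up to a constant (Theorem 1).

Finally, our treatment of the transitions applies beyond preference feedback. For adversarial MDPs with full-information feedback, it gives regret $\tilde O(H\sqrt{SAT})$ with no additive term (Corollary 3). To our knowledge, this is the first bound for that problem that is optimal up to logarithmic factors for every $T$.

### 1.2 Related work

**Adversarial MDPs with unknown transitions.** When numerical losses are observed along the trajectory, Jin et al. (2020) obtained regret $\tilde O(HS\sqrt{AT})$. The lower bound is $\Omega(H\sqrt{SAT})$, even with full information (Jin et al., 2018; Domingues et al., 2021). The dependence $\sqrt S$ was reached by Tiapkin et al. (2025) with full information and by Kulkarni et al. (2026) with bandit feedback. Schlisselberg et al. (2026) improved the full-information leading term to $H^{3/2}\sqrt{SAT}$.

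Li and Tsuchiya (2026b) and M. Zhang (2026) recently attained the optimal leading term $H\sqrt{SAT}$ with bandit feedback, both with additive terms. As reported by Levy et al. (2026), the additive term of the former is of order $H^2S^3A^2\max\{SA,H^2\}$. For $A=K^2$, it exceeds $HT$ on the whole range $T\le SK^4$ in which unknown transitions change our rate. Levy et al. (2026) avoid an additive term, with regret $\tilde O(H^{7/4}\sqrt{SAT})$. All these results assume numerical loss feedback.

**Techniques that we build on.** Our policy update and the outline of Lemma 14 follow the regularized Q-functions of Li and Tsuchiya (2026a). Tiapkin et al. (2025) used the fact that, in policy optimization, the policy at a layer is computed from that layer and later ones. Z. Zhang et al. (2024) removed the additive term for *stochastic* MDPs by a union bound over the histories of rounded visit counts. Lemma 12 extends their argument to histories that include preference feedback. Reusing a holdout sample through short descriptions is due to Dwork et al. (2015). Replaying past policies resembles the policy cover of Agarwal et al. (2020).

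The new elements are the calibration of the bonuses on a holdout, which secures optimism for adversarial losses, and a comparison scheme whose feedback reveals little about the stored transition samples.

Theorem 1 is simpler. It carries Tsallis-entropy regularization with decoupled exploration (Avner et al., 2012; Rouyer and Seldin, 2020) over to occupancy measures (Zimin and Neu, 2013; Jin and Luo, 2020).

## 2 Preliminaries

**Tabular MDPs.** Let $[n]=\{1,\dots,n\}$. The $S$ states are divided into nonempty layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H=\{s_H\}$. Taking an action $a\in\mathcal A$ at $s\in\mathcal S_h$ leads to a state drawn from a distribution $P_{s,a}$ on $\mathcal S_{h+1}$. Sums over states omit $s_H$.

For a Markov policy $\pi$, let $q^\pi(s,a)$ and $q^\pi(s)$ be the probabilities of visiting $(s,a)$ and $s$. Then $\sum_s q^\pi(s)=H$, and the expected loss of $\pi$ under a loss function $\ell$ is $\langle q^\pi,\ell\rangle$.

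**Preference feedback and Borda losses.** In a state-wise PbMDP, $\mathcal A=[K]\times[K]$ with $K\ge2$, so $A=|\mathcal A|=K^2$. Before the interaction, an adversary fixes numbers $\mathsf P_t(s,(i,j))=1-\mathsf P_t(s,(j,i))\in[0,1]$.

In episode $t$, the learner chooses a Markov policy $\pi_t$, possibly at random, and observes its trajectory. Whenever it plays $(i,j)$ at $s$, it also observes a Bernoulli outcome $o$ with mean $\mathsf P_t(s,(i,j))$. The losses, which are not observed, are
$$
c_t(s,i)=\frac1K\sum_{j=1}^K\big(1-\mathsf P_t(s,(i,j))\big),\qquad
\ell_t(s,(i,j))=\frac{c_t(s,i)+c_t(s,j)}2 .
$$
The regret is $\mathrm{Reg}_T=\sum_{t=1}^T\langle q^{\pi_t}-q^*,\ell_t\rangle$, where $q^*$ is the occupancy measure of a best fixed policy. Note that $q^*$ is deterministic and that $\mathrm{Reg}_T\le HT$.

## 3 Global optimization

This section treats known transitions.

### 3.1 Algorithm design

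The loss of a policy depends only on its arm marginals
$$y^\pi(s,i)=\tfrac12\sum_j\big(q^\pi(s,(i,j))+q^\pi(s,(j,i))\big),$$
since $\langle q^\pi,\ell_t\rangle=\langle y^\pi,c_t\rangle$. These vectors form a polytope $\mathcal Y$, a linear image of the occupancy polytope. We delete the states that no policy reaches and set $\psi(y)=-2\sum_{s,i}\sqrt{y(s,i)}$.

> **Algorithm 1** (parameters $\eta>0$ and $\rho\in(0,1]$). In episode $t$:
>
> 1. Let $y_t$ minimize $\langle y,\sum_{\tau<t}\hat c_\tau\rangle+\psi(y)/\eta$ over $\mathcal Y$. Let $\tilde\pi_t$ be a policy with marginals $y_t$.
> 2. With probability $1-\rho$, play $\tilde\pi_t$ and set $\hat c_t=0$.
> 3. Otherwise, draw $h$ uniformly from $\{0,\dots,H-1\}$ and play $\tilde\pi_t$ outside layer $h$. At the state $s$ reached in layer $h$, draw $i$ with probability proportional to $y_t(s,i)$, draw $j$ uniformly, and play $(i,j)$. Set $\hat c_t(s,i)=H(1-o)/(\rho y_t(s,i))$ and all other entries to zero.

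### 3.2 Regret upper bound

**Theorem 1.** *Let the transitions be known. With $\rho=\min\{1,(2SK/T)^{1/3}\}$ and $\eta=\sqrt{2\rho/(HT)}$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le\min\{HT,\ 4(H^3SK)^{1/3}T^{2/3}\}.$$

**Technical and proof overview.** An unbiased Borda estimate needs a uniform opponent, but the left arm may follow any distribution. Drawing it according to $y_t$ makes the second moment of $\hat c_t(s,i)$ at most $H/(\rho y_t(s,i))$. This has the same form as in multi-armed bandits, where the Tsallis entropy removes the logarithm. The proof is in Appendix A.

## 4 Policy optimization

This section presents the algorithm for unknown transitions.

### 4.1 Algorithm design

**Parameters.** Set
$$
\iota=5\log(2T),\quad
\varepsilon=\max\Big\{\Big(\frac{SK}T\Big)^{1/3},\Big(\frac{SA}T\Big)^{1/2}\Big\},\quad
\eta=\frac1{\varepsilon T},\quad
B=\Big\lceil\frac{\iota^{3/2}\varepsilon^2T}H\Big\rceil,\quad
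\kappa=300\iota^2. \tag{1}
$$
We aim for regret $O(\iota^{3/2}\varepsilon HT)$. Any play achieves this if $\iota^{3/2}\varepsilon>1/4$, so we assume $\iota^{3/2}\varepsilon\le1/4$.

The episodes are grouped into $N=\lfloor T/B\rfloor$ consecutive blocks $\mathcal T_1,\dots,\mathcal T_N$ of length $B$. Leftover episodes are played arbitrarily. Block $n$ has a policy $\tilde\pi_n$. For the analysis, write
$$q_n=q^{\tilde\pi_n},\qquad \nu_n=B\sum_{k\le n}q_k,\qquad \bar\ell_n=\sum_{t\in\mathcal T_n}\ell_t .$$

**Three kinds of episodes.** Each episode $t\in\mathcal T_n$ is independently assigned one of three kinds.

- A *counting episode* has probability $1/4$. The learner plays $\tilde\pi_n$ and counts its visits. Let $C_n(s,a)$ and $C_n(s)$ be the total counts at the end of block $n$.
- A *comparison episode* has probability $\varepsilon nB/T$. The learner draws $k\in[n]$ and $h\in\{0,\dots,H-1\}$ uniformly. It plays $\tilde\pi_k$, except that it plays a uniform pair $(i,j)$ at the state $s$ reached in layer $h$. It keeps the record $\omega_t=(s,i,1-o)$.
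- A *sampling episode* has the remaining probability, which is at least $1/2$. The learner plays $\tilde\pi_n$. For each visited $(s,a)$, it appends the next state to a list $\xi(s,a)$.

Outside comparison episodes we set $\omega_t=\bot$. All other observations are discarded.

The counts enter the updates only through two rounded quantities:
$$
\begin{aligned}
m_n(s,a)&=\text{the largest element of }\{0,1,2,4,8,\dots\}\text{ that is at most }\max\{0,(C_n(s,a)-5\iota)/3\},\\
u_n(s)&=\text{the smallest power of }1+\varepsilon\text{ that is at least }4(C_n(s)+\iota/\varepsilon)/(1-\varepsilon).
\end{aligned}\tag{2}
$$

**Loss estimation.** An episode of block $n$ produces a record at $s$ with probability
$$r_n(s)=\frac{\varepsilon nB}{T}\cdot\frac1{nH}\sum_{k\le n}q_k(s)=\frac{\varepsilon\,\nu_n(s)}{HT}. \tag{3}$$
Because past policies are replayed, this probability depends on the cumulative occupancy $\nu_n(s)$. The quantity $u_n(s)$ estimates it without a transition model.

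If $\omega_t=(s,i,1)$, let $g_t(s,(j,k))=\frac K2(\mathbf 1[j=i]+\mathbf 1[k=i])$, and let $g_t$ vanish at the other states. For every other value of $\omega_t$, let $g_t=0$. We estimate $\bar\ell_n$ by
$$\hat\ell_n(s,a)=\frac{HT}{\varepsilon\,u_n(s)}\sum_{t\in\mathcal T_n}g_t(s,a). \tag{4}$$

**Bonus term.** For a distribution $p$ and a function $v$ on a layer, define
$$F_\lambda(p,v)=-\frac1\lambda\log\sum_{s'}p(s')e^{-\lambda v(s')}\quad(\lambda>0),\qquad F_0(p,v)=\sum_{s'}p(s')v(s').$$
The odd-numbered entries of $\xi(s,a)$ form the *training sample*, and the even-numbered entries form the *holdout*. Let $\hat P^m_{s,a}$ and $\check P^m_{s,a}$ be the empirical distributions of their first $m$ entries, respectively.

Each $(s,a)$ has a bonus level, initially $Z_0(s,a)=1$. Suppose that the value $\hat V_n$ has been computed on the next layer, and let $m=m_n(s,a)$. If $m=0$, set $Z_n(s,a)=Z_{n-1}(s,a)$ and $Y_n(s,a)=0$. Otherwise, let $Z_n(s,a)$ be the smallest power of two $Z\ge Z_{n-1}(s,a)$ that passes the test
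$$F_{3/4}(\hat P^m_{s,a},\hat V_n)-\frac Zm\le F_{1/4}(\check P^m_{s,a},\hat V_n), \tag{5}$$
and estimate the next value by
$$Y_n(s,a)=\max\Big\{0,\ F_{3/4}(\hat P^m_{s,a},\hat V_n)-\frac{Z_n(s,a)+\kappa}m\Big\}. \tag{6}$$
The holdout is used only in the test (5).

**Policy update.** With $\hat V_n(s_H)=0$, set
$$
\begin{aligned}
\hat Q_n(s,a)&=\min\{1,\ \eta\hat\ell_n(s,a)+Y_n(s,a)\},\\
\hat V_n(s)&=-\log\sum_a\tilde\pi_n(a\mid s)e^{-\hat Q_n(s,a)},\\
\tilde\pi_{n+1}(a\mid s)&=\tilde\pi_n(a\mid s)\,e^{\hat V_n(s)-\hat Q_n(s,a)} .
\end{aligned}\tag{7}
$$
Both $\hat Q_n$ and $\hat V_n$ always take values in $[0,1]$.

> **Algorithm 2.** Let $\tilde\pi_1$ be uniform. For $n=1,\dots,N$:
>
> 1. Play the episodes of block $n$ as described above.
> 2. Compute $m_n$, $u_n$ and $\hat\ell_n$ by (2) and (4).
> 3. If some list $\xi(s,a)$ has fewer than $2m_n(s,a)$ entries, abort and play uniformly from then on.
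> 4. For $h=H-1,\dots,0$, apply (5)–(7) on layer $h$.

### 4.2 Regret upper bounds

**Theorem 2.** *Let the transitions be unknown. For every $T\ge1$, Algorithm 2 satisfies*
$$\mathbb E[\mathrm{Reg}_T]=O\Big(\min\Big\{HT,\ \big((H^3SK)^{1/3}T^{2/3}+HK\sqrt{ST}\big)\log^{3/2}(2T)\Big\}\Big).$$

**Technical and proof overview.** The difficulty is that $\hat V_n$ depends on the samples used to average it. The samples at $(s,a)$ affect the policy, the policy affects the data collected in later layers, and those data affect $\hat V_n$. A concentration bound that is uniform over all value functions would avoid this dependence, but would cost a factor that grows with $S$.

We instead allow the training sample at $(s,a)$ to have an unknown error $W(s,a)/m$, and prove two facts.

1. *The holdout detects the error* (Lemma 11). It influences the algorithm only through the few times at which $Z_n(s,a)$ increases, so it stays accurate at every $(s,a)$. Hence $Y_n$ is optimistic everywhere, including where only the comparator goes. Moreover, $Z_n(s,a)=O(W(s,a)+\kappa)$.
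2. *The errors are small in total* (Lemma 12). Earlier layers influence later ones only through the rounded counts and the records. The records are numerous, but their probabilities (3) are nondecreasing in $n$ and so have a short approximate description. This gives $\mathbb E\sum_{s,a}W(s,a)=\tilde O(\varepsilon^2T)$.

Up to logarithmic factors, the regret is then at most
$$\varepsilon HT+\frac H\eta+\frac{\eta HSKT}\varepsilon+\eta BH^2T+\frac{\varepsilon^2T}{\eta B},$$
and (1) makes each term $\tilde O(\varepsilon HT)$. Appendix B gives the proof, together with that of the following consequence.

**Corollary 3.** *Consider a layered MDP with $A\ge2$ actions and unknown transitions. Suppose that an oblivious adversary chooses losses $\ell_t(s,a)\in[0,1]$ and reveals $\ell_t$ after episode $t$. For every $T\ge1$, a variant of Algorithm 2 satisfies $\mathbb E[\mathrm{Reg}_T]=O(H\sqrt{SAT}\log^{3/2}(2T))$.*

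## 5 Regret lower bound

This section shows that the term $HK\sqrt{ST}$ is necessary.

**Theorem 4.** *Let $H\ge3$, $K\ge2$, $S\ge2H$ and $T\ge1$. Every algorithm that is not given the transitions has $\mathbb E[\mathrm{Reg}_T]=\Omega(\min\{HT,HK\sqrt{ST}\})$ on some state-wise PbMDP. This holds even if the preferences are known and constant over time.*

**Proof overview.** A state has only $K$ Borda scores, but its $K^2$ pairs may have unrelated transitions. At each of $\Theta(S)$ states, we hide one pair that slightly raises the chance of entering a region with small losses. This adapts the standard constructions of Jin et al. (2018) and Domingues et al. (2021) to the chain layout of Tsuchiya et al. (2025). The proof is in Appendix C.

Theorem 3 of Tsuchiya et al. (2025) states that, for $H\ge3$, $K\ge5$, $S\ge2H$ and $T\ge1$, every algorithm has expected regret $\Omega(\min\{HT,(H^3SK)^{1/3}T^{2/3}\})$ on some instance, even when it is given the transitions. Combining this with Theorems 1, 2 and 4 yields the following.

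**Corollary 5.** *Let $H\ge3$, $K\ge5$, $S\ge2H$ and $T\ge1$. Under known transitions, the minimax regret is $\Theta(\min\{HT,(H^3SK)^{1/3}T^{2/3}\})$. Under unknown transitions, it is within a factor $O(\log^{3/2}(2T))$ of*
$$\min\{HT,\ (H^3SK)^{1/3}T^{2/3}+HK\sqrt{ST}\}.$$

## 6 Conclusion and future work

We determined the minimax regret of state-wise PbMDPs with Borda scores for every $T$. The characterization is tight up to a constant for known transitions and up to a logarithmic factor for unknown transitions.

Several questions remain. We do not know whether the logarithmic factor in Theorem 2 can be removed, and we have not optimized its large constant. Our bounds hold in expectation against an oblivious adversary. Finally, replaying past policies is affordable at the rate $T^{2/3}$ but not at the rate $\sqrt T$, so our proof does not extend Corollary 3 to bandit loss feedback.

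## Appendix A. Deferred proof for global optimization

*Proof of Theorem 1.* If $2SK>T$, the claim follows from $\mathrm{Reg}_T\le HT$. We therefore assume $\rho^3=2SK/T$.

The uniform policy has positive marginals, and the derivative of $-\sqrt y$ tends to $-\infty$ at zero. Hence $y_t$ is positive. Since $\sum_iy_t(s,i)=q^{\tilde\pi_t}(s)$, step 3 selects $(s,i)$ with probability $\rho y_t(s,i)/H$. Given the past, $\hat c_t(s,i)$ therefore has mean $c_t(s,i)$ and second moment at most $H/(\rho y_t(s,i))$.

Let $\Phi_t$ be the minimum value in step 1. The Bregman divergence of $\psi$ is $\sum(\sqrt y-\sqrt{y_t})^2/\sqrt{y_t}$, where the sum is over coordinates. First-order optimality of $y_t$ gives
$$
\Phi_{t+1}-\Phi_t\ \ge\ \min_{y\ge0}\Big\{\langle y,\hat c_t\rangle+\frac1\eta\sum\frac{(\sqrt y-\sqrt{y_t})^2}{\sqrt{y_t}}\Big\}\ \ge\ \langle y_t,\hat c_t\rangle-\eta\sum y_t^{3/2}\hat c_t^{\,2}.
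$$
For the last step, put $d=\sqrt{y_t}-\sqrt y$ in each coordinate. Then $y\ge y_t-2d\sqrt{y_t}$ and $\hat c_t\ge0$, and it remains to minimize a quadratic in $d$.

Every $y\in\mathcal Y$ has total mass $H$, so $\sum\sqrt y\le\sqrt{HSK}$ by the Cauchy–Schwarz inequality. Let $y^*$ be the marginals of the best policy. Then
$$\Phi_{T+1}-\Phi_1\le\sum_t\langle y^*,\hat c_t\rangle+\frac{2\sqrt{HSK}}\eta .$$
An episode that uses step 3 costs at most $H$ more than playing $\tilde\pi_t$. Summing over $t$ and taking expectations gives
$$\mathbb E[\mathrm{Reg}_T]\le\rho HT+\sqrt{HSK}\Big(\frac2\eta+\frac{\eta HT}\rho\Big)=\rho HT+2H\sqrt{\frac{2SKT}\rho}=3\rho HT .$$
The claim follows from $3\cdot2^{1/3}<4$. ∎

## Appendix B. Deferred proofs for policy optimization

The choices (1), the assumption $\iota^{3/2}\varepsilon\le1/4$ and $S\ge H+1$ imply
$$\varepsilon\le\tfrac14,\qquad SA\le\varepsilon^2T\le\tfrac T{16},\qquad SK\le\varepsilon^3T,\qquad \frac\iota\varepsilon\le T,\qquad B\le\frac{2\iota^{3/2}\varepsilon^2T}H\le\varepsilon T. \tag{8}$$

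We use two elementary facts. First, for every state and every state-action pair,
$$\sum_{n=1}^N\frac{Bq_n}{\max\{1,\nu_n\}}\le2\sum_{n=1}^N\frac{\nu_n-\nu_{n-1}}{1+\nu_n}\le2\log(1+T)\le\iota. \tag{9}$$
Second, a nondecreasing sequence is determined by the multiplicities of its values. The number of such sequences of length $N$ in a given set of at most $J$ reals is thus at most
$$(N+1)^J\le e^{J\iota}. \tag{10}$$

Let $\mathcal D$ be the set of powers of two in $[1,T]$. We have $|\mathcal D|+1\le\iota$.

### B.1 Concentration inequalities

**Lemma 6.** *Consider indicators adapted to a filtration. Let $X_\tau$ be the sum of the first $\tau$ of them, and let $\Lambda_\tau$ be the sum of their conditional means. For $\delta\in(0,1]$, with probability at least $1-2e^{-\iota}$, we have $|X_\tau-\Lambda_\tau|\le\delta\Lambda_\tau+\iota/\delta$ for all $\tau$.*

*Proof.* An indicator $I$ with mean $p$ satisfies $\mathbb Ee^{\theta I}\le e^{p(\theta+\theta^2)}$ for $|\theta|\le1$. Hence the two processes $\exp(\pm\delta(X_\tau-\Lambda_\tau)-\delta^2\Lambda_\tau)$ are supermartingales. Apply Ville's inequality to each. ∎

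The next lemma explains the indices in (5). Moving $\lambda$ by $1/4$ absorbs the variance term in Bernstein's inequality.

**Lemma 7.** *Fix $v$ with values in $[0,1]$, $\lambda\in\{1/4,3/4\}$ and $x>0$. Let $\hat p$ be the empirical distribution of $m$ independent draws from $p$. With probability at least $1-2e^{-x}$,*
$$F_{\lambda+1/4}(p,v)-\frac{100x}m\le F_\lambda(\hat p,v)\le F_{\lambda-1/4}(p,v)+\frac{100x}m .$$

*Proof.* Let $\sigma^2=\mathrm{Var}_p(v)$ and $\phi(\theta)=\log\mathbb E_pe^{-\theta v}$. For $\theta\in[0,1]$, $\phi''(\theta)$ is the variance of $v$ under a tilted distribution that is pointwise at least $p/e$. Hence $\phi''(\theta)\ge\sigma^2/e$. Since $F_\theta(p,v)=-\int_0^1\phi'(\theta r)\,dr$, we get
$$\frac{d}{d\theta}F_\theta(p,v)=-\int_0^1r\,\phi''(\theta r)\,dr\le-\frac{\sigma^2}{2e}.$$
Thus $F_\theta(p,v)$ decreases by at least $\sigma^2/(8e)$ on each subinterval of $[0,1]$ of length $1/4$.

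Let $f=(1-e^{-\lambda v})/\lambda$. It takes values in $[0,1]$ and is a 1-Lipschitz function of $v$, so $\mathrm{Var}_p(f)\le\sigma^2$. The logarithm is $e$-Lipschitz on $[1/e,1]$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$
|F_\lambda(\hat p,v)-F_\lambda(p,v)|\le e\,|\mathbb E_{\hat p}f-\mathbb E_pf|\le e\Big(\sqrt{\frac{2\sigma^2x}m}+\frac{2x}{3m}\Big)\le\frac{\sigma^2}{8e}+\Big(4e^3+\frac{2e}3\Big)\frac xm .
$$
Since $4e^3+2e/3<100$, the two estimates prove the claim. ∎

### B.2 Reduction to infinite lists

We construct the interaction as follows. Independently for each $(s,a)$, draw in advance an infinite i.i.d. list $\xi(s,a)$ from $P_{s,a}$. The $k$-th visit to $(s,a)$ *in sampling episodes* moves to the $k$-th entry of this list. All other randomness comes from seeds that are independent across episodes and independent of the lists. This includes the transitions in counting and comparison episodes. Each list entry is independent of the history at the time it is used, so the construction has the correct law.

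The *ideal process* uses the same lists and seeds, but skips step 3 of Algorithm 2. It reads the first $2m_n(s,a)$ entries of the infinite list whether or not they have been observed. The trajectories of its sampling episodes therefore play no role in its updates.

**Lemma 8.** *With $q_n$ taken from the ideal process, Algorithm 2 satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le\mathbb E\sum_{n=1}^N\langle q_n-q^*,\bar\ell_n\rangle+2\varepsilon HT+2H .$$

*Proof.* First consider the actual process, with the filtration generated by its observations and random choices. At the end of any executed block $n$, the conditional means of the increments of $C_n(s,a)$ sum to $\nu_n(s,a)/4$. Those of the observed list length sum to at least $\nu_n(s,a)/2$.

Apply Lemma 6 with $\delta=1/2$ to both. With probability at least $1-4SAe^{-\iota}\ge1-1/T$, for all such $n$ and all $(s,a)$, we have $C_n\le\frac38\nu_n+2\iota$ and the list length is at least
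$$\tfrac14\nu_n-2\iota\ge\tfrac23(C_n-5\iota).$$
By (2), the length is then at least $2m_n$, and the algorithm does not abort.

If the algorithm does not abort, the two processes have the same block policies. Each comparison episode and each leftover episode adds at most $H$ to the regret. Their expected number is at most $\varepsilon T+B\le2\varepsilon T$. If the algorithm aborts, the regret exceeds the ideal sum by at most $2HT$. ∎

**From here on, all quantities refer to the ideal process.** Let $\mathbb E_n$ denote the expectation given all the lists and the seeds of the blocks before $n$. Under this conditioning, $\tilde\pi_1,\dots,\tilde\pi_n$ are fixed, and the records of block $n$ are independent with
$$\mathbb P(\omega_t=\bot)=1-\frac{\varepsilon nB}T,\qquad \mathbb P(\omega_t=(s,i,b))=r_n(s)\,\mu_t(i,b\mid s). \tag{11}$$
Here $\mu_t(i,1\mid s)=c_t(s,i)/K$ and $\mu_t(i,0\mid s)=(1-c_t(s,i))/K$.

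### B.3 Loss estimates

Let $\bar\nu_n(s)=(1+5\varepsilon)\nu_n(s)+14\iota/\varepsilon$.

**Lemma 9.** *With probability at least $1-4SAe^{-\iota}$, the following hold for all $n,s,a$.*

1. *We have $\max\{1,\nu_n(s)\}\le u_n(s)\le\bar\nu_n(s)$.*
2. *If $\nu_n(s,a)\ge112\iota$, then $m_n(s,a)\ge\nu_n(s,a)/96$.*

*Proof.* We use the filtration that contains all the lists from the start. Lemma 6 with $\delta=\varepsilon$ gives
$$\nu_n(s)\le\frac{4(C_n(s)+\iota/\varepsilon)}{1-\varepsilon}\le\frac{(1+\varepsilon)\nu_n(s)+8\iota/\varepsilon}{1-\varepsilon}.$$
The middle term is at least one, and rounding increases it by a factor of at most $1+\varepsilon$. For $\varepsilon\le1/4$, we have $(1+\varepsilon)^2/(1-\varepsilon)\le1+5\varepsilon$ and $8(1+\varepsilon)/(1-\varepsilon)\le14$. This proves the first claim.

Lemma 6 with $\delta=1/2$ gives $C_n(s,a)\ge\nu_n(s,a)/8-2\iota$. If $\nu_n(s,a)\ge112\iota$, then $(C_n(s,a)-5\iota)/3\ge\nu_n(s,a)/48\ge1$. Rounding down loses a factor of at most two. ∎

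Define $\hat\ell_n^+$ and $\hat\ell_n^-$ by (4), with $u_n(s)$ replaced by $\max\{1,\nu_n(s)\}$ and $\bar\nu_n(s)$, respectively. On the event of Lemma 9, we have $0\le\hat\ell_n^-\le\hat\ell_n\le\hat\ell_n^+$.

For a function $f$ on state-action pairs, let $J_n(f)$ be the mean of $\big(\sum_{h<H}f(s_h,a_h)\big)^2$ over an independent trajectory of $\tilde\pi_n$ under $P$.

**Lemma 10.** *We have $\mathbb E_n\hat\ell_n^+\le\bar\ell_n$, and*
$$\sum_n\langle q_n,\bar\ell_n-\mathbb E_n\hat\ell_n^-\rangle\le5\varepsilon HT+\frac{14S\iota^2}\varepsilon,\qquad
\sum_n\mathbb E_nJ_n(\hat\ell_n^+)\le BH^2T+\frac{HSKT\iota}\varepsilon .$$

*Proof.* By (11), $\mathbb E_ng_t(s,a)=r_n(s)\ell_t(s,a)$. Since $0\le g_t\le K$, we also have $\mathbb E_ng_t(s,a)^2\le Kr_n(s)$. By (3),
$$\mathbb E_n\hat\ell_n^+(s,a)=\frac{\nu_n(s)}{\max\{1,\nu_n(s)\}}\bar\ell_n(s,a),\qquad \mathbb E_n\hat\ell_n^-(s,a)=\frac{\nu_n(s)}{\bar\nu_n(s)}\bar\ell_n(s,a).$$
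The first identity gives the first claim. The second claim follows from $\bar\ell_n\le B$, (9) and
$$1-\frac{\nu_n(s)}{\bar\nu_n(s)}\le5\varepsilon+\frac{14\iota/\varepsilon}{\max\{1,\nu_n(s)\}}.$$

For the last claim, fix a trajectory and write $\sum_h\hat\ell_n^+(s_h,a_h)=\sum_{t\in\mathcal T_n}X_t$, where $X_t$ is the contribution of $g_t$. The $X_t$ are conditionally independent, with means in $[0,H]$. Each $g_t$ is supported on at most one state, so $X_t^2$ has no cross terms and
$$\mathbb E_nX_t^2\le\frac{HKT}\varepsilon\sum_h\frac1{\max\{1,\nu_n(s_h)\}}.$$
Averaging over the trajectory gives
$$\mathbb E_nJ_n(\hat\ell_n^+)\le B^2H^2+\frac{HKT}\varepsilon\sum_s\frac{Bq_n(s)}{\max\{1,\nu_n(s)\}}.$$
Sum over $n$ and apply (9). ∎

### B.4 Accuracy of the holdout

**Lemma 11.** *With probability at least $1-e^{-\iota}$, for all $n,s,a$ and all $m\in\mathcal D$,*
$$F_{1/2}(P_{s,a},\hat V_n)-\frac\kappa m\le F_{1/4}(\check P^m_{s,a},\hat V_n)\le F_0(P_{s,a},\hat V_n)+\frac\kappa m. \tag{12}$$

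*Proof.* Fix $(s,a)$. Both values of $F$ in (5) lie in $[0,1]$, so every $Z\ge m$ passes the test. Hence $(Z_n(s,a))_{n\le N}$ is a nondecreasing sequence in $\mathcal D$. By (10), there are at most $e^{\iota^2}$ such sequences.

For each such deterministic sequence $\zeta$, run the ideal process on the same lists and seeds, but replace the test at $(s,a)$ by the assignment $Z_n(s,a)=\zeta_n$. Call the resulting values $\hat V_n^\zeta$. This process never reads the holdout of $(s,a)$, so the functions $\hat V_n^\zeta$ are independent of that holdout. By Lemma 7 with $x=3\iota^2$, inequality (12) fails for a given $\hat V_n^\zeta$ and a given $m$ with probability at most $2e^{-3\iota^2}$.

A union bound over $(s,a)$, $\zeta$, $n$ and $m$ gives total failure probability at most $2T^3e^{-2\iota^2}\le e^{-\iota}$. When $\zeta$ is the realized sequence, the modified process makes the same updates as the ideal process, so $\hat V_n^\zeta=\hat V_n$ for all $n$. ∎

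### B.5 Total error of the training samples

Let $W(s,a)$ be the least $w\ge0$ such that, for all $n\le N$ and all $m\in\mathcal D$,
$$F_1(P_{s,a},\hat V_n)-\frac wm\le F_{3/4}(\hat P^m_{s,a},\hat V_n)\le F_{1/2}(P_{s,a},\hat V_n)+\frac wm. \tag{13}$$
Let $U=\sum_{s,a}W(s,a)$.

**Lemma 12.** *We have $\mathbb EU\le1000\,\iota^2\varepsilon^2T$.*

*Proof.* Define the *transcript*
$$\Sigma=\big((m_n(s,a))_{n,s,a},\ (u_n(s))_{n,s},\ (\omega_t)_{t\le NB}\big).$$
Each sequence $(m_n(s,a))_n$ is nondecreasing and lies in $\{0\}\cup\mathcal D$. Each sequence $(u_n(s))_n$ is nondecreasing and, by (8), consists of powers of $1+\varepsilon$ in $[1,T^2]$. There are at most $1+4\varepsilon^{-1}\log T\le\iota/\varepsilon$ such powers.

Let $\sigma$ range over all arrays with these properties and with arbitrary records. By (10), the number of choices for the first two components of $\sigma$ is at most
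$$\exp(SA\iota^2+S\iota^2/\varepsilon). \tag{14}$$

**A fixed transcript.** Fix $\sigma$ and carry out (4)–(7) for $n=1,\dots,N$, using the entries of $\sigma$ in place of the observed ones. This defines $\tilde\pi_n^\sigma$, $Z_n^\sigma$, $\hat V_n^\sigma$, $W^\sigma$ and $U^\sigma$ as functions of the lists $\xi$ alone. On $\{\Sigma=\sigma\}$, they equal the corresponding quantities of the ideal process.

The loss estimates are determined by $\sigma$. By backward induction on $h$, the quantities above on layer $h$ depend, for all $n$, only on the lists of layers $h,\dots,H-1$.

Condition on the lists of the layers after $h$. This fixes every $\hat V_n^\sigma$ on $\mathcal S_{h+1}$, and it fixes $W^\sigma$ on the later layers. The variables $W^\sigma(s,a)$ with $s\in\mathcal S_h$ are then independent, since each depends only on its own training sample. Lemma 7 and a union bound over $n$ and $m$ show that, conditionally,
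$$\mathbb P\big(W^\sigma(s,a)>100x\big)\le2N\iota e^{-x}\le e^{\iota-x}\qquad(x>0).$$
The conditional mean of $e^{W^\sigma(s,a)/200}$ is therefore at most $2e^{\iota/2}\le e^\iota$. Integrating out the layers in the order $0,1,\dots,H-1$ gives
$$\mathbb Ee^{U^\sigma/200}\le e^{SA\iota}. \tag{15}$$

**A bound on the law of the transcript that does not depend on the lists.** Fix $\xi$ and $\sigma$, and define $r_n(s)$ by (3) from the policies $\tilde\pi_k^\sigma$. If $\Sigma$ agrees with $\sigma$ before block $n$, the records of block $n$ have the law (11) with these values of $r_n$. Apply the chain rule over blocks, and in each factor drop the requirement that the rounded counts agree. This bounds $\mathbb P(\Sigma=\sigma\mid\xi)$ by the product of the probabilities (11) of the records in $\sigma$.

Round $r_n(s)$ up to the nearest point $\tilde r_n(s)$ of the grid $\{(\varepsilon^2/S)(1+\varepsilon)^k:k\ge0\}$. Then $\tilde r_n(s)\le(1+\varepsilon)r_n(s)+\varepsilon^2/S$. Since $\sum_sr_n(s)=\varepsilon nB/T\le\varepsilon$, the array $\tilde r$ has three properties:

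- Its entries are grid points in $[1/T,1]$, of which there are at most $\iota/\varepsilon$.
- It is nondecreasing in $n$, because $\nu_n(s)$ is.
- It satisfies $\sum_s\tilde r_n(s)\le\varepsilon nB/T+2\varepsilon^2$ for all $n$.

Let $\mathcal R$ be the deterministic set of all arrays with these properties. By (10), $|\mathcal R|\le e^{S\iota^2/\varepsilon}$. For $\tilde r\in\mathcal R$ and $t\in\mathcal T_n$, define weights on records by
$$w_t^{\tilde r}(\bot)=1-\varepsilon nB/T,\qquad w_t^{\tilde r}(s,i,b)=\tilde r_n(s)\,\mu_t(i,b\mid s).$$
Their total mass is at most $1+2\varepsilon^2$. Writing $\omega_t^\sigma$ for the records in $\sigma$, we have shown that, for every $\xi$,
$$\mathbb P(\Sigma=\sigma\mid\xi)\le\bar p(\sigma):=\sum_{\tilde r\in\mathcal R}\ \prod_{t\le NB}w_t^{\tilde r}(\omega^\sigma_t).$$
Sum first over the records and then use (14). This gives
$$\sum_\sigma\bar p(\sigma)\le\exp\big(SA\iota^2+2S\iota^2/\varepsilon+2\varepsilon^2T\big)\le\exp(4\iota^2\varepsilon^2T), \tag{16}$$
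where the last step uses $SA\le\varepsilon^2T$ and $S/\varepsilon\le\varepsilon^2T$ from (8).

**Combining the two bounds.** By (15) and (16),
$$\mathbb Ee^{U/200}=\sum_\sigma\mathbb E\big[\mathbb P(\Sigma=\sigma\mid\xi)\,e^{U^\sigma/200}\big]\le e^{SA\iota}\sum_\sigma\bar p(\sigma)\le e^{5\iota^2\varepsilon^2T}.$$
Jensen's inequality completes the proof. ∎

### B.6 Regret decomposition

Let $\mathcal E$ be the intersection of the events of Lemmas 9 and 11. Then $\mathbb P(\mathcal E^c)\le5SAe^{-\iota}\le T^{-4}$. Define
$$\beta_n(s,a)=\frac{288\,(W(s,a)+\kappa)}{\max\{1,\nu_n(s,a)\}}.$$

**Lemma 13.** *On $\mathcal E$, for all $n,s,a$,*
$$F_1(P_{s,a},\hat V_n)-\beta_n(s,a)\le Y_n(s,a)\le F_0(P_{s,a},\hat V_n).$$

*Proof.* We omit $(s,a)$ and write $m=m_n$. The upper bound is immediate if $m=0$. Otherwise, (5), (6) and (12) give
$$Y_n\le\max\{0,\ F_{1/4}(\check P^m,\hat V_n)-\kappa/m\}\le F_0(P,\hat V_n).$$

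For the lower bound, (12) and (13) show that every $Z\ge W+\kappa$ passes the test (5) in every block. Hence $Z_n\le2(W+\kappa)$.

If $\nu_n<112\iota$, then $\beta_n\ge1$, and the claim follows from $Y_n\ge0$. Otherwise $m\ge\nu_n/96$ by Lemma 9, and (6) and (13) give
$$Y_n\ge F_1(P,\hat V_n)-\frac{W+Z_n+\kappa}m\ge F_1(P,\hat V_n)-\frac{3(W+\kappa)}m\ge F_1(P,\hat V_n)-\beta_n .\qquad∎$$

**Lemma 14.** *On $\mathcal E$,*
$$\sum_n\langle q_n-q^*,\hat\ell_n\rangle\le\frac{H\log A}\eta+\eta\sum_nJ_n(\hat\ell_n)+\frac{288\,\iota\,(U+SA\kappa)}{\eta B}.$$

*Proof.* We bound $\sum_n\hat V_n(s_0)$ from both sides.

**Upper bound.** Lemma 13 and (7) give $\hat Q_n(s,a)\le\eta\hat\ell_n(s,a)+F_0(P_{s,a},\hat V_n)$. Telescoping over the layers,
$$
\hat V_n(s_0)=\sum_{s,a}q^*(s,a)\big(\hat V_n(s)-F_0(P_{s,a},\hat V_n)\big)\le\eta\langle q^*,\hat\ell_n\rangle+\sum_{s,a}q^*(s,a)\log\frac{\tilde\pi_{n+1}(a\mid s)}{\tilde\pi_n(a\mid s)}.
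$$
Since $\tilde\pi_1$ is uniform, summing over $n$ yields
$$\sum_n\hat V_n(s_0)\le\eta\sum_n\langle q^*,\hat\ell_n\rangle+H\log A. \tag{17}$$

**Lower bound.** Fix $n$. Let $\mathsf E$ denote the mean over an independent trajectory of $\tilde\pi_n$, with all quantities of the ideal process held fixed. Put
$$G_h=\eta\sum_{k=h}^{H-1}\hat\ell_n(s_k,a_k),\qquad \Gamma_h=\sum_{k=h}^{H-1}\beta_n(s_k,a_k).$$
We claim that, for a trajectory started at $s\in\mathcal S_h$,
$$e^{-\hat V_n(s)}\le\mathsf E\big[e^{-\min\{1,G_h\}}+\Gamma_h\ \big|\ s\big]. \tag{18}$$
Both sides equal one for $h=H$. Suppose that the claim holds on layer $h+1$. The function $x\mapsto e^{-x}$ is decreasing and 1-Lipschitz on $[0,\infty)$, so Lemma 13 gives
$$e^{-Y_n(s,a)}\le\sum_{s'}P_{s,a}(s')e^{-\hat V_n(s')}+\beta_n(s,a)\le\mathsf E\big[e^{-\min\{1,G_{h+1}\}}+\Gamma_h\ \big|\ s,a\big].$$
Using $\hat\ell_n\ge0$ and the convexity of the maximum, we obtain
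$$
\begin{aligned}
e^{-\hat Q_n(s,a)}&=\max\big\{e^{-1},\ e^{-\eta\hat\ell_n(s,a)-Y_n(s,a)}\big\}\\
&\le\mathsf E\Big[\max\big\{e^{-1},\ e^{-\eta\hat\ell_n(s,a)-\min\{1,G_{h+1}\}}\big\}+\Gamma_h\ \Big|\ s,a\Big]\\
&=\mathsf E\big[e^{-\min\{1,G_h\}}+\Gamma_h\ \big|\ s,a\big].
\end{aligned}
$$
Averaging over $a\sim\tilde\pi_n(\cdot\mid s)$ proves (18).

For $x\ge0$, we have $x\ge1-e^{-x}$ and $1-e^{-\min\{1,x\}}\ge x-x^2$. Hence (18) at $s_0$ gives
$$\hat V_n(s_0)\ge\mathsf E[G_0-G_0^2-\Gamma_0]=\eta\langle q_n,\hat\ell_n\rangle-\eta^2J_n(\hat\ell_n)-\langle q_n,\beta_n\rangle. \tag{19}$$
By (9), $\sum_n\langle q_n,\beta_n\rangle\le288\,\iota\,(U+SA\kappa)/B$. Sum (19) over $n$, compare with (17), and divide by $\eta$. ∎

### B.7 Regret bound under unknown transitions (Proof of Theorem 2)

Let
$$X=\sum_n\big(\langle q_n,\hat\ell_n^-\rangle-\langle q^*,\hat\ell_n^+\rangle\big).$$
Since $q_n$ is fixed under $\mathbb E_n$ and $q^*$ is deterministic, Lemma 10 gives
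$$\mathbb E\sum_n\langle q_n-q^*,\bar\ell_n\rangle\le\mathbb EX+5\varepsilon HT+\frac{14S\iota^2}\varepsilon .$$

On $\mathcal E$, we have $X\le\sum_n\langle q_n-q^*,\hat\ell_n\rangle$ and $J_n(\hat\ell_n)\le J_n(\hat\ell_n^+)$, so Lemma 14 bounds $X$ by a sum of nonnegative terms. We always have $\langle q_n,g_t\rangle\le K$ and $\bar\nu_n\ge1$, so $X\le HKT^2/\varepsilon\le HT^4$. Thus $\mathcal E^c$ contributes at most $H$ to $\mathbb EX$.

Lemma 12 and (8) give $\mathbb E[U+SA\kappa]\le1300\,\iota^2\varepsilon^2T$. Together with Lemmas 8 and 10, these bounds yield
$$
\mathbb E[\mathrm{Reg}_T]\le7\varepsilon HT+3H+\frac{14S\iota^2}\varepsilon+\frac{H\log A}\eta+\eta BH^2T+\frac{\eta HSKT\iota}\varepsilon+\frac{288\cdot1300\,\iota^3\varepsilon^2T}{\eta B}.
$$
By (1) and (8), we have $H\le\varepsilon HT$ and
$$
\frac{S\iota^2}\varepsilon\le\iota^2\varepsilon^2T\le\iota\varepsilon T,\qquad
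\frac{H\log A}\eta\le\iota\varepsilon HT,\qquad
\eta BH^2T\le2\iota^{3/2}\varepsilon HT,
$$
$$
\frac{\eta HSKT\iota}\varepsilon=\frac{HSK\iota}{\varepsilon^2}\le\iota\varepsilon HT,\qquad
\frac{\iota^3\varepsilon^2T}{\eta B}\le\iota^{3/2}\varepsilon HT .
$$
Hence $\mathbb E[\mathrm{Reg}_T]=O(\iota^{3/2}\varepsilon HT)$. Since $A=K^2$, we have $\varepsilon HT=\max\{(H^3SK)^{1/3}T^{2/3},HK\sqrt{ST}\}$, which proves the theorem. ∎

### B.8 Full-information feedback (Proof of Corollary 3)

Use (1) with $\varepsilon=\sqrt{SA/T}$, and again assume $\iota^{3/2}\varepsilon\le1/4$. Make every episode that is not a counting episode a sampling episode, and set $\hat\ell_n=\bar\ell_n$. The relations in (8) that do not involve $K$ still hold. The proofs of Lemmas 8, 11, 13 and 14 and of the second claim of Lemma 9 apply unchanged.

Since $\bar\ell_n$ is deterministic, the transcript in Lemma 12 now consists only of the $m_n(s,a)$. It has at most $e^{SA\iota^2}$ values, so (16) holds with $\bar p\equiv1$, and Lemma 12 follows.

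Finally, $\sum_nJ_n(\bar\ell_n)\le BH^2T$, and $\mathcal E^c$ contributes at most $H$. Lemmas 8, 12 and 14 give
$$\mathbb E[\mathrm{Reg}_T]=O\Big(\varepsilon HT+\frac{H\log A}\eta+\eta BH^2T+\frac{\iota^3\varepsilon^2T}{\eta B}\Big)=O\big(\iota^{3/2}H\sqrt{SAT}\big).\qquad∎$$

## Appendix C. Proof of the regret lower bound (Theorem 4)

Let
$$M=\Big\lfloor\frac{S-2}{2(H-1)}\Big\rfloor,\quad L=\Big\lfloor\frac{H-1}2\Big\rfloor,\quad R=H-1-L,\quad p=\frac1{4L},\quad \alpha=\min\Big\{1,\sqrt{\frac{LMA}T}\Big\}.$$
The assumptions give $M\ge\max\{1,S/(8H)\}$ and $R\ge L\ge H/4$.

**States and transitions.** Layer $h\in[H-1]$ contains states $x_{c,h}$ and $z_{c,h}$ for $c\in[M]$. We add unreachable states to bring the total to $S$. From $s_0$, every pair leads to a uniformly random $x_{c,1}$.

Let $\mathcal X=\{x_{c,h}:c\in[M],\,h\le L\}$. Each $x\in\mathcal X$ has a hidden pair $a_x$. At $x=x_{c,h}\in\mathcal X$, a pair $a$ leads to $z_{c,h+1}$ with probability $p(1+\alpha\mathbf 1[a=a_x])$, and to $x_{c,h+1}$ otherwise. All other states $x_{c,h}$ and $z_{c,h}$ lead to $x_{c,h+1}$ and $z_{c,h+1}$, respectively, or to $s_H$ if $h=H-1$.

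**Preferences.** At $z_{c,h}$ with $h>L$, arm 1 beats every other arm with probability one. All remaining comparisons, at all states, are fair. Every loss is thus $1/2$, except at the states $z_{c,h}$ with $h>L$. At those states, the smallest loss is $1/(2K)\le1/4$, attained by $(1,1)$.

**Loss difference.** Let $\pi^\circ$ play $a_x$ at each $x\in\mathcal X$ and $(1,1)$ elsewhere. Let $w(\pi)$ be the probability that $\pi$ reaches some $z_{c,L+1}$. The expected loss of $\pi$ is at least $H/2-(\frac12-\frac1{2K})R\,w(\pi)$, with equality for $\pi^\circ$.

Replacing $\pi$ by $\pi^\circ$ one layer at a time, starting from the last, gives
$$w(\pi^\circ)-w(\pi)=\sum_{x=x_{c,h}\in\mathcal X}q^\pi(x)\big(1-\pi(a_x\mid x)\big)\,p\alpha\,\big(1-p(1+\alpha)\big)^{L-h}.$$
Since $(1-2p)^L\ge1/2$, the last factor is at least $1/2$, and $1/(2M)\le q^\pi(x)\le1/M$. Using $Rp\ge1/4$, we obtain
$$\mathrm{Reg}_T\ge\frac{\alpha T}{64M}\sum_{x\in\mathcal X}\big(1-f_x(a_x)\big),\qquad\text{where } f_x(a)=\frac1T\sum_{t=1}^T\pi_t(a\mid x). \tag{20}$$

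**Change of measure at one state.** Fix $x\in\mathcal X$ and the hidden pairs of all other states. Let $\mathbb P_a$ be the law of the interaction, including the learner's randomization, when $a_x=a$. Let $\mathbb P_0$ be the law when every pair at $x$ has transition probability $p$. The Bernoulli divergence satisfies
$$\mathrm{kl}\big(p,p(1+\alpha)\big)\le\frac{p^2\alpha^2}{p(1+\alpha)\big(1-p(1+\alpha)\big)}\le\frac{\alpha^2}{2L}.$$
Under $\mathbb P_0$, the expected number of visits to $(x,a)$ is at most $(T/M)\,\mathbb E_0f_x(a)$. The chain rule and Pinsker's inequality give
$$\mathbb E_af_x(a)\le\mathbb E_0f_x(a)+\sqrt{\frac{T\alpha^2\,\mathbb E_0f_x(a)}{4LM}} .$$
Since $\sum_af_x(a)=1$ and $A\ge4$, Jensen's inequality yields
$$\frac1A\sum_a\mathbb E_af_x(a)\le\frac1A+\sqrt{\frac{T\alpha^2}{4LMA}}\le\frac34 .$$

**Summing over the states.** Draw the hidden pairs independently and uniformly. By (20) and $|\mathcal X|=LM$, the expected regret averaged over this draw is at least
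$$\frac{\alpha LT}{256}\ge\frac{HT}{1024}\min\Big\{1,\ K\sqrt{\frac S{32T}}\Big\}.$$
Some fixed choice of the hidden pairs attains at least this average, which proves the theorem. ∎
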